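# Limits of Water-Filling for Robust Linear MIMO Transceivers with QoS Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimum transmit power that guarantees a separate mean-square error (MSE) target on each substream of a multi-input multi-output (MIMO) link. The receiver knows the channel, and the transmitter knows it up to a norm-bounded error. Palomar, Lagunas and Cioffi solved the error-free problem by multi-level water-filling and a pre-rotation of the symbols. They obtained a robust design by applying the same method to a matrix lower bound on the squared channel. We determine how far this approach can be improved.

When the targets sum to less than one, we find the exact worst-case loss of the best design that relies on a common upper bound on the MSE matrix. An explicit water-filling never exceeds this loss. The worst case over all error sizes tends to 4/3 (1.25 dB) as the sum of the targets tends to zero, even for equal targets.

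The exact optimum behaves differently from the error-free one. For distinct singular values, distinct targets and errors below an explicit threshold, an optimal full-rank precoder can diagonalize the estimated channel after a pre-rotation only if that pre-rotation is trivial. Moreover, the exact problem is strongly NP-hard, even for diagonal estimates and arbitrarily small relative errors.

## 1 Introduction

A MIMO link often carries several substreams, each with its own Quality of Service (QoS) requirement. With perfect channel state information (CSI), Palomar, Lagunas and Cioffi [1] found the linear transceiver that meets these requirements with minimum power. It diagonalizes the channel after a pre-rotation of the symbols, and its powers follow a multi-level water-filling (see also [2]).

In [1, Section 8.2], the transmitter knows only that the channel lies within distance $\varepsilon$ of an estimate with singular values $\sigma_1\ge\sigma_2\ge\cdots$. This ball is enlarged to a ball around the squared channel, and water-filling is applied to the gains $(\sigma_j^2-2\varepsilon\sigma_1)^+$. The design is safe but pessimistic, and the simulations of [1] correct the error bound by an empirical factor. The problem over the original ball is not solved there.

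Later work found clean answers for other criteria. Loyka and Charalambous [3, 4] treated criteria that are monotone in singular values, such as the capacity and the total MSE. For these, the worst channel in a spectral-norm ball has singular values $(\sigma_j-\varepsilon)^+$, and eigenmode transmission is optimal. Diagonalizing structures for the worst-case total MSE, with a receiver that does not know the error, were studied in [5, 6, 7]. Xing et al. [8] treat spectral-norm errors for many objectives through a bound on the worst case. Individual constraints were considered under statistical errors in [9], and through conservative convex restrictions for the multiuser downlink in [10]. To our knowledge, the loss of water-filling, the optimal structure and the complexity were all unknown for individual worst-case constraints on a point-to-point link.

The difficulty is that each substream has its own worst channel. We obtain three results.

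1. We identify the best design based on a common upper bound on the MSE matrix, a class that contains the design of [1]. We bound its loss on every feasible instance, and the bound is sharp when the targets sum to less than one (Theorems 1 and 2).
2. For $L$ substreams with distinct targets, distinct singular values and $\varepsilon\sigma_1<\sigma_L^2$, a rank-$L$ diagonalizing precoder with a nontrivial pre-rotation is never optimal (Theorem 3).
3. The exact problem is strongly NP-hard (Theorem 4).

Sections 2 and 3 give the model and the known tools. Sections 4 and 5 contain the upper and lower bounds. Sections 6 and 7 treat structure and complexity, and Section 8 concludes. The longer proofs are in the appendices.

We write $X\succeq Y$ if $X-Y$ is positive semidefinite. The $i$th coordinate vector is $e_i$, the spectral norm is $\|\cdot\|$, and $x^+=\max(x,0)$ elementwise.

## 2 Signal Model

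The received vector is $y=HBx+\nu$. Here $x$ holds $L$ uncorrelated unit-energy symbols, $B\in\mathbb C^{n\times L}$ is the precoder, and the noise $\nu$ is white with unit variance. The receiver knows $H$ and uses the Wiener filter, so the MSE matrix is
$$E(B,H)=(I+B^HH^HHB)^{-1}.$$

The transmitter knows that $H\in\mathcal H=\{\hat H+\Delta:\|\Delta\|\le\varepsilon\}$, where $\varepsilon>0$. For targets $\rho_i\in(0,1)$, the robust problem is
$$P^\star=\min_B\ \operatorname{Tr}(BB^H)\quad\text{s.t.}\quad [E(B,H)]_{ii}\le\rho_i\quad \forall H\in\mathcal H,\ 1\le i\le L. \tag{1}$$
The feasible set is closed, so the minimum is attained whenever (1) is feasible.

We choose transmit coordinates in which $\hat R=\hat H^H\hat H=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with $\sigma_1\ge\dots\ge\sigma_n$. The rows of $B$ then correspond to the eigenmodes of the estimate. For $L\le n$, we call a precoder *channel-diagonalizing* if
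$$B=\begin{bmatrix}S^{1/2}Q\\0\end{bmatrix},\qquad S=\operatorname{diag}(s_1,\dots,s_L),\qquad Q\text{ unitary}. \tag{2}$$
The matrix $Q$ is the pre-rotation.

If $\sum_i\rho_i<1$, the targets can be met only when $HB$ has rank $L$. Otherwise $E$ has an eigenvalue equal to one, and $\operatorname{Tr}E\ge1$.

## 3 Majorization Theory and the S-Lemma

For a vector of gains $\lambda\in\mathbb R^n$, let $W(\lambda)$ be the minimum power that meets the targets on a known channel with $H^HH=\operatorname{diag}(\lambda^+)$. We set $W=\infty$ if the targets cannot be met. The function $W$ is nonincreasing in each gain, and $W(c\lambda)=W(\lambda)/c$ for $c>0$.

**Lemma 1** [1, Theorem 2 and Proposition 2]. *Let $\lambda_1\ge\dots\ge\lambda_n$ and $W(\lambda)<\infty$. Multi-level water-filling gives an optimal precoder that uses only modes $j\le L$ with $\lambda_j>0$. If $L\le n$, $\lambda_L>0$ and $\rho_1\le\dots\le\rho_L$, this precoder has the form (2), and*
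$$W(\lambda)=\min\Big\{\sum_{j=1}^L\frac{\xi_j^{-1}-1}{\lambda_j}:\ 0<\xi_j\le1,\ \ \sum_{j\le k}\xi_j\le\sum_{j\le k}\rho_j\ \ \forall k\le L\Big\}. \tag{3}$$

**Lemma 2** (Schur–Horn [11, 9.B]). *A Hermitian matrix with eigenvalues $\xi$ and diagonal $\rho$ exists if and only if $\xi$ majorizes $\rho$. This means that the totals agree and that, for every $k$, the sum of the $k$ largest entries of $\xi$ is at least that of $\rho$.*

For $t\in(0,1]$, define $R(t)=(1-t)(\hat R-\varepsilon^2t^{-1}I)=\operatorname{diag}(r(t))$. Its entries are
$$r_j(t)=(1-t)\Big(\sigma_j^2-\frac{\varepsilon^2}{t}\Big)=(\sigma_j-\varepsilon)^2-\frac{(\sigma_jt-\varepsilon)^2}{t}. \tag{4}$$
Each $r_j$ is concave, with $r_j'(t)=\varepsilon^2/t^2-\sigma_j^2$. The next lemma is a standard consequence of the S-lemma [12], and is a form of Petersen's lemma [13].

**Lemma 3.** *Let $M$ be Hermitian. Then $M+B^HH^HHB\succeq0$ for all $H\in\mathcal H$ if and only if $M+B^HR(t)B\succeq0$ for some $t\in(0,1]$.*

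**Proof.** We may assume $B\ne0$. For fixed $x$, the vector $z=\Delta Bx$ ranges over the ball $\|z\|\le\varepsilon\|Bx\|$. The first condition therefore says that $f=x^HMx+\|\hat HBx+z\|^2$ is nonnegative whenever $h=\varepsilon^2\|Bx\|^2-\|z\|^2$ is nonnegative.

Since $h$ is positive somewhere, the S-lemma makes this equivalent to $f-\tau h\ge0$ everywhere, for some $\tau\ge0$. Minimizing $f-\tau h$ over $z$ gives $x^H(M+B^HR(t)B)x$ with $t=1/(1+\tau)$. ∎

For $G\succ0$, we have $[G^{-1}]_{ii}\le\rho$ if and only if $G\succeq e_ie_i^T/\rho$. Hence $B$ is feasible for (1) if and only if there are $t_1,\dots,t_L\in(0,1]$ with
$$I+B^HR(t_i)B\succeq e_ie_i^T/\rho_i,\qquad 1\le i\le L. \tag{5}$$

Rank-one errors suffice in the proof of Lemma 3. Problem (1) and all four theorems below are therefore unchanged if the error is bounded in Frobenius norm.

Finally, put $d_j=(\sigma_j-\varepsilon)^+$. The worst channel of [3, 4] belongs to $\mathcal H$ and has $H^HH=\operatorname{diag}(d^2)$. Consequently,
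$$P^\star\ge W(d^2). \tag{6}$$

## 4 Optimum Transmit Processing with a Common MSE Bound

**Definition 1.** A precoder has a *common MSE bound* if some matrix $\bar E$ satisfies $E(B,H)\preceq\bar E$ for all $H\in\mathcal H$ and $\bar E_{ii}\le\rho_i$ for all $i$. The infimum of the power over such precoders is denoted by $P_c$.

This class contains every design that meets the targets on a surrogate $\check R$ satisfying $B^HH^HHB\succeq B^H\check RB\succeq0$ on $\mathcal H$. The surrogate may depend on the targets and on $B$. In particular, the class contains the design of [1] and any refinement of it by a tighter matrix bound.

**Proposition 1.** *We have $P_c=\inf_{0<t\le1}W(r(t))$. Whenever $W(r(t))<\infty$, the water-filling precoder for $r(t)$ has a common MSE bound.*

**Proof.** Given a common bound, apply Lemma 3 with $M=I-\bar E^{-1}$. For some $t$ we get $I+B^HR(t)^+B\succeq\bar E^{-1}$, so the power of $B$ is at least $W(r(t))$.

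Conversely, the water-filling precoder for $r(t)$ uses only positive gains. Thus $B^HR(t)^+B=B^HR(t)B\preceq B^HH^HHB$ on $\mathcal H$, by Lemma 3 with $M=-B^HR(t)B$. We can take $\bar E=(I+B^HR(t)B)^{-1}$. ∎

For $t<1$ close to one, $r_j(t)>0$ whenever $d_j>0$. Together with (6), this shows that (1) is feasible exactly when $W(d^2)<\infty$.

For a feasible instance, let $\sigma_*$ be the smallest singular value whose mode receives power in the water-filling solution for $d^2$. If $\sum_i\rho_i<1$, then $\sigma_*=\sigma_L$. Define
$$\eta=\frac{\varepsilon}{\sigma_*}\in(0,1),\qquad m=\min\Big\{1,\sum_i\rho_i\Big\},$$
$$v=\frac{2\eta}{1-\eta+\sqrt{(1+\eta)^2-4m\eta}},\qquad t_0=\frac{\eta^2(1+v)}{\eta+v}. \tag{7}$$

**Theorem 1.** *Every feasible instance of (1) satisfies*
$$P^\star\le P_c\le W(r(t_0))\le\kappa(\eta,m)\,P^\star,$$
*where*
$$\kappa(\eta,m)=1+\frac{\eta}{1-m\eta+\sqrt{(1+\eta)^2-4m\eta}}. \tag{8}$$

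**Proof.** See Appendix A.

**Algorithm 1.** *Robust water-filling with the guarantee of Theorem 1.*

*Input:* the estimate $\hat H$, the error bound $\varepsilon$ and the targets $\rho_i$.

*Output:* a precoder that is feasible for (1).

0. Water-fill on the gains $d^2$. If this is infeasible, so is (1). Otherwise record $\sigma_*$.
1. Compute $t_0$ from (7).
2. Return the water-filling precoder of [1] for the gains $r(t_0)^+$.

Two consequences of (8) are
$$\kappa(\eta,m)\le1+\frac{\eta}{2(1-\eta)},\qquad\qquad \kappa(\eta,m)<1+\frac1{1-m+2\sqrt{1-m}}\quad(m<1). \tag{9}$$
The first bound holds for all targets. The second holds for all channels, dimensions and error sizes for which (1) is feasible, and it tends to $4/3$ as $m\to0$.

For example, take $L=2$, $\sigma=(10,2)$, $\varepsilon=0.2$ and $\rho_1+\rho_2<1$. The gains used in [1] are $(96,0)$, so that design is infeasible. Algorithm 1 is within 0.24 dB of the optimum.

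## 5 Lower Bounds for Different and Equal QoS Constraints

No better matrix bound can improve the guarantee of Theorem 1 when $m<1$.

**Theorem 2.** *Fix $\eta,m\in(0,1)$, and consider the feasible instances with these parameters.*

*(a) The supremum of $P_c/P^\star$ equals $\kappa(\eta,m)$. It is approached by $2\times2$ channels with two substreams.*

*(b) Over the instances with equal targets, in any dimension, the supremum is at least*
$$(1-m)\,\kappa(\eta,0)=(1-m)\,\frac{2(1+\eta)}{2+\eta}.$$

**Proof.** See Appendix B.

Letting $m\to1$ in (a) shows that the first bound in (9) is the best one depending on $\eta$ alone. Letting $\eta\to1$ shows that the second is the best one depending on $m$ alone. In particular, no constant bounds $P_c/P^\star$ over all instances. By (b), the limiting constant $4/3$ is sharp even for equal targets.

For equal targets, [1] proposes a discrete Fourier transform (DFT) or Hadamard pre-rotation in (2). Condition (5) then reads $\operatorname{diag}(1+s_jr_j(t_i))\succeq q_iq_i^H/\rho$, where $q_i=Qe_i$. All entries of $Q$ have the same modulus, so the diagonal matrix is positive definite and one value of $t$ serves every substream. Any feasible precoder of this form therefore has a common MSE bound. Part (b) thus applies to these pre-rotations with *every* power allocation, however it is tuned.

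Theorem 1 cannot be obtained from (6) alone. Appendix B also shows that $P^\star/W(d^2)$ is unbounded on $2\times2$ channels, for every fixed $m<1$.

## 6 Suboptimality of the Channel-Diagonalizing Structure

One might still hope to reach $P^\star$ within the form (2), by choosing $S$ and $Q$ freely. Under the following conditions, this requires the pre-rotation to be trivial.

**Theorem 3.** *Let $L\le n$, $\sigma_1>\dots>\sigma_L$ and $0<\varepsilon\sigma_1<\sigma_L^2$, and let the targets be distinct. If an optimal precoder for (1) has rank $L$ and the form (2), then $Q$ is a permutation matrix up to phases.*

**Proof.** See Appendix C.

When $\sum_i\rho_i<1$, the rank condition is automatic. In that case the condition on $\varepsilon$ holds whenever the robust design of [1] is feasible, since that design needs $2\varepsilon\sigma_1<\sigma_L^2$.

Order the targets increasingly. On the known channel $\hat H$, the least power with a trivial pre-rotation is $P_d=\sum_j(\rho_j^{-1}-1)/\sigma_j^2$. It exceeds $W(\sigma^2)$ exactly when $\sigma_j\rho_j>\sigma_{j+1}\rho_{j+1}$ for some $j$ [1, Lemmas 5 and 6].

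**Corollary 1.** *Assume the conditions of Theorem 3 on the channel, the error and the targets. If $\sum_i\rho_i<1$ and $W(\sigma^2)<(1-\varepsilon/\sigma_L)^2P_d$, then no optimal precoder is channel-diagonalizing.*

**Proof.** With $\eta=\varepsilon/\sigma_L$, we have $r_j(\eta)\ge(1-\eta)^2\sigma_j^2$ for $j\le L$. Hence $P^\star\le W(\sigma^2)/(1-\eta)^2<P_d$. By Theorem 3, an optimal precoder of the form (2) would have a trivial pre-rotation. Since $\hat H\in\mathcal H$, its power would be at least $P_d$. ∎

Thus, for distinct singular values and distinct targets summing to less than one, a pre-rotation that is needed with perfect CSI makes the form (2) suboptimal for every sufficiently small $\varepsilon>0$.

As an example, take $\sigma=(4,1)$, $\varepsilon=0.1$ and $\rho=(1/10,1/8)$. The choice $\xi=(0.045,0.18)$ in (3) gives $W(\sigma^2)<5.89$, while $0.81P_d>6.12$. Corollary 1 applies.

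## 7 Complexity of the Exact Robust Design

Water-filling divides the total MSE among the eigenmodes in prescribed shares. With perfect CSI, a substream can draw on several shares at no cost. In (5), however, mode $j$ has its best gain at $t=\varepsilon/\sigma_j$, and each substream must choose a single $t_i$. This makes it possible to encode a packing of the targets into the shares.

**Theorem 4.** *Fix any $\eta_0,m_0>0$. Deciding whether $P^\star\le P$ is strongly NP-hard, even when $\hat H$ is a rational diagonal $L\times L$ matrix, $\varepsilon/\sigma_L\le\eta_0$ and $\sum_i\rho_i\le m_0$. Unless $\mathrm P=\mathrm{NP}$, the value $P^\star$ has no fully polynomial-time approximation scheme on these instances.*

**Proof.** See Appendix D.

## 8 Conclusions

A change of gains turns the water-filling of [1] into a robust design within the factor $\kappa(\eta,m)$ of the true optimum. When the targets sum to less than one, no design with a common MSE bound has a better guarantee. Reaching the optimum can require abandoning channel diagonalization, and is strongly NP-hard in general.

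The hardness gap proved here is only inverse polynomial. We leave open whether a polynomial-time method without a common MSE bound can guarantee a factor smaller than $\kappa$.

# Appendices

## A Proof of Theorem 1

We begin with two lemmas. Write $g=1-m$, $\kappa=\kappa(\eta,m)$ and $\theta=gv^2$.

**Lemma 4.** *For $\eta\in(0,1)$ and $m\in[0,1]$, we have $0\le\theta<\eta$, $\eta^2<t_0<\eta$, and*
$$\kappa(1-t_0)=1-\theta,\qquad \kappa(1-t_0)(1-\eta^2/t_0)=(1-\eta)^2. \tag{10}$$
*If $m<1$, then also*
$$(\eta-\theta)^2/\theta=(1-\eta)^2/g. \tag{11}$$

**Proof.** By (7), $v$ is the positive root of $gv^2+(1-\eta)v=\eta$. Thus $\eta-\theta=(1-\eta)v$. This gives $\theta<\eta$, identity (11), and $1-\theta=(1-\eta)(1+v)$.

The same equation gives $\eta+v+\eta v=v(2+gv)$. From (7) and (8),
$$\kappa=1+\frac{v}{2+gv}=\frac{(1+v)(\eta+v)}{\eta+v+\eta v}.$$
The definition of $t_0$ gives $\eta^2<t_0<\eta$ and
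$$1-t_0=\frac{(1-\eta)(\eta+v+\eta v)}{\eta+v},\qquad 1-\frac{\eta^2}{t_0}=\frac{1-\eta}{1+v}.$$
Multiplying these expressions proves (10). ∎

The first bound in (9) is $\kappa(\eta,m)\le\kappa(\eta,1)$. The second follows from $\kappa-1=1/(g+2/v)$ and $gv^2<1$.

**Lemma 5.** *Let $m<1$, and let $B$ satisfy (5). There is a precoder of the same power, supported on the first $L$ modes, that satisfies (5) with the same $t_i$. Regard it as an invertible $L\times L$ matrix $B$, and put $c_i=B^{-H}e_i$. Then $\sum_ic_ic_i^H=(BB^H)^{-1}$, and*
$$\frac{c_ic_i^H}{\rho_i}\preceq\operatorname{diag}_{j\le L}\Big(\frac{d_j^2}{1-m}-\frac{(\sigma_jt_i-\varepsilon)^2}{t_i}\Big). \tag{12}$$

**Proof.** Since $m<1$, the precoder has rank $L$. Write it as $VB'$, where $V$ has $L$ orthonormal columns and $V^H\hat RV$ is diagonal with decreasing entries. Eigenvalue interlacing gives $V^H\hat RV\preceq\operatorname{diag}(\sigma_1^2,\dots,\sigma_L^2)$. Placing $B'$ on the first $L$ modes therefore preserves (5) and the power. From now on, all matrices are restricted to these modes.

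Let $D=\operatorname{diag}(d_j)$. On the channel used in (6), the MSE matrix has trace at most $m$, so each of its eigenvalues is at most $m$. Hence $B^HD^2B\succeq\frac{1-m}{m}I$. It follows that $\sigma_L>\varepsilon$ and
$$(BB^H)^{-1}\preceq\frac m{1-m}D^2.$$

Multiplying (5) by $B^{-H}$ on the left and $B^{-1}$ on the right gives $c_ic_i^H/\rho_i\preceq(BB^H)^{-1}+R(t_i)$. Substituting the last bound and (4) proves (12). The identity for $\sum_ic_ic_i^H$ is immediate from the definition of $c_i$. ∎

**Proof of Theorem 1.** The first two inequalities follow from Definition 1 and Proposition 1. For the third, we claim that
$$r_j(t)\le\kappa\,r_j(t_0)\qquad\text{whenever }\sigma_j\ge\sigma_*,\ t\in(0,1],\ t\ge\theta. \tag{13}$$
Both sides are affine in $\sigma_j^2$. Their slopes satisfy $1-t\le1-\theta=\kappa(1-t_0)$. At $\sigma_j=\sigma_*$, the left side is at most $\sigma_*^2(1-\eta)^2$ by (4), and the right side equals this value by (10). This proves (13).

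Suppose first that $m=1$, so that $\theta=0$. Taking $t=\varepsilon/\sigma_j$ in (13) gives $d_j^2\le\kappa r_j(t_0)$ on every mode used by the water-filling precoder for $d^2$. After scaling by $\sqrt\kappa$, that precoder meets the targets for the gains $r(t_0)$. Thus $W(r(t_0))\le\kappa W(d^2)\le\kappa P^\star$.

Now suppose that $m<1$, so that $\sigma_*=\sigma_L$. Apply Lemma 5 to an optimal precoder. The $L$th diagonal entry on the right of (12) is nonnegative, so
$$(t_i-\eta)^2/t_i\le(1-\eta)^2/g.$$
The left side decreases strictly on $(0,\eta]$. By (11), $t_i\ge\theta$ for every $i$.

Now (13) and (5) give $I+\kappa B^HR(t_0)B\succeq e_ie_i^T/\rho_i$ for every $i$. Hence $\sqrt\kappa B$ meets the targets for the gains $r(t_0)$, and $W(r(t_0))\le\kappa P^\star$. ∎

## B Proof of Theorem 2

In both constructions the smallest singular value is $1$, and $\varepsilon=\eta$. The gain of the weakest mode is
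$$\varphi(t)=(1-t)(1-\eta^2/t).$$
It is positive and concave on $(\eta^2,1)$, and $\varphi'(t_0)>0$ because $t_0<\eta$. Since $L=n$ and $m<1$, we have $W(r(t))=\infty$ outside this interval.

**Different targets.** The upper bound is Theorem 1. For the lower bound, put $\beta=1/m-1$ and
$$F(t)=\frac a{1-t}+\frac\beta{\varphi(t)},\qquad a=\frac{\beta(1-t_0)^2\varphi'(t_0)}{\varphi(t_0)^2}>0.$$
The function $F$ is convex on $(\eta^2,1)$, and $F'(t_0)=0$. For large $N$, take
$$\sigma=(N,1),\qquad \rho_1=\frac1{1+aN^2},\qquad \rho_2=m-\rho_1.$$
In (3) we have $\xi_1\le\rho_1$ and $\xi_2\le m$, and also $r_1(t)\le(1-t)N^2$. Hence $W(r(t))\ge F(t)$. Proposition 1 and (10) give
$$P_c\ge F(t_0)=\kappa\Big(\frac a{1-\theta}+\frac\beta{(1-\eta)^2}\Big). \tag{14}$$

Let $\theta_N$ be defined as $\theta$, with $\rho_2$ in place of $m$. Then $\theta_N\to\theta>0$. Consider the diagonal precoder with powers
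$$s_1=\frac{aN^2}{r_1(\theta_N)},\qquad s_2=\frac{\rho_2^{-1}-1}{(1-\eta)^2}.$$
By (4) and (11), $s_2\varphi(\theta_N)=-1$. Therefore $I+B^HR(\theta_N)B=\operatorname{diag}(1/\rho_1,0)$, which is (5) for $i=1$. For $i=2$, condition (5) holds with $t_2=\eta$. Thus
$$P^\star\le s_1+s_2\longrightarrow\frac a{1-\theta}+\frac\beta{(1-\eta)^2}.$$
Comparison with (14) proves (a).

The same family, with $a>0$ arbitrary, proves the last claim of Section 5. It has $P^\star\ge P_c/\kappa\ge a/(\kappa(1-\eta^2))$. Diagonal transmission gives $\limsup_NW(d^2)\le a+\beta/(1-\eta)^2$. Now let $a\to\infty$ and then $\eta\to1$. Since $\kappa$ stays bounded by (9), the ratio $P^\star/W(d^2)$ is unbounded.

**Equal targets.** In this part, $\kappa$, $t_0$ and $\theta=\eta^2$ denote the values at $m=0$. Choose $\alpha>0$ so that the convex function
$$G(t)=\varphi(t)^{-1/2}+\alpha(1-t)^{-1/2}$$
has $G'(t_0)=0$. Put $u_1=1/(1-\eta)$ and $u_2=\alpha/\sqrt{1-\eta^2}$. By (10), $\min G=\sqrt\kappa\,(u_1+u_2)$.

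For a large integer $K$, let $k=\lceil Ku_1/u_2\rceil$ and $L=K+k$, and let every target be $\rho=m/L$. The channel has one singular value equal to $1$, $K$ equal to $K/\alpha$, and $k-1$ equal to a large number $Z$.

In (3), $\xi_j^{-1}-1\ge(1-m)/\xi_j$ and $\sum_j\xi_j\le m$. The Cauchy–Schwarz inequality gives
$$W(r(t))\ge\frac{1-m}m\Big(\sum_jr_j(t)^{-1/2}\Big)^2\ge\frac{1-m}m\,G(t)^2.$$
Hence $P_c\ge(1-m)\kappa(u_1+u_2)^2/m$.

We now construct a feasible precoder with two groups of substreams. All gains are nonnegative at $t=\eta^2$ and at $t=\eta$.

- Send $K$ substreams separately on the modes with singular value $K/\alpha$. Give each the power $[\rho(1-\eta^2)(K^2/\alpha^2-1)]^{-1}$. They satisfy (5) with $t_i=\eta^2$.
- Spread the other $k$ substreams over the remaining $k$ modes by a DFT. Give the weakest mode the power $u_1^2/(k\rho)$, and each other mode the power $1/Z$. At $t=\eta$, their diagonal entries of $(I+B^HR(t)B)^{-1}$ tend to $\rho/(1+k\rho)<\rho$ as $Z\to\infty$. They therefore satisfy (5) for large $Z$.

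As $Z\to\infty$ and then $K\to\infty$, the total power is
$$\frac1m\Big(\frac LKu_2^2+\frac Lku_1^2\Big)(1+o(1))\longrightarrow\frac{(u_1+u_2)^2}m.$$
This proves (b). ∎

## C Proof of Theorem 3

We restrict all matrices to the first $L$ modes and proceed in three steps.

**Optimality conditions.** By (4), moving $t_i$ to the nearest point of $[\varepsilon/\sigma_1,\varepsilon/\sigma_L]$ does not decrease any $r_j(t_i)$, so it preserves (5). Since $\varepsilon\sigma_1<\sigma_L^2$, this interval lies in the open interval $\mathcal T=(\varepsilon^2/\sigma_L^2,1)$, on which $R(t)\succ0$.

The optimal precoder, with these $t_i$, is thus a global minimizer of the smooth problem
$$\min_{B,\ t_i\in\mathcal T}\operatorname{Tr}(BB^H)\quad\text{s.t.}\quad F_i(B,t_i):=[(I+B^HR(t_i)B)^{-1}]_{ii}\le\rho_i\quad\forall i. \tag{15}$$

At an invertible $B$, every $F_i$ has a strictly negative derivative in the direction that scales up $B$. The Mangasarian–Fromovitz constraint qualification therefore holds. Put $x_i=(I+B^HR(t_i)B)^{-1}e_i$. The Karush–Kuhn–Tucker conditions give multipliers $\mu_i\ge0$ with
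$$B=\sum_i\mu_iR(t_i)Bx_ix_i^H, \tag{16}$$
together with $\mu_i(F_i-\rho_i)=0$ and $\mu_i\,\partial F_i/\partial t_i=0$.

Since $B$ has rank $L$, (16) forces every $\mu_i$ to be positive. Consequently, every minimizer of (15) with invertible $B$ satisfies
$$F_i=\rho_i,\qquad \partial F_i/\partial t_i=0\qquad\forall i. \tag{17}$$

**Block structure of $Q$.** Let $B=S^{1/2}Q$. Let $Y$ have the columns $\sqrt{\mu_i(1-t_i)}\,Bx_i$, and let $\Phi=\operatorname{diag}(\varepsilon^2/t_i)$. Multiplying (16) on the right by $B^H$ gives
$$S=\hat RYY^H-Y\Phi Y^H.$$
In particular, $Y$ is invertible and $\hat RYY^H$ is Hermitian. Thus $YY^H$ commutes with $\hat R$. The singular values are distinct, so $\Lambda=YY^H$ is diagonal.

Using $Y^{-H}=\Lambda^{-1}Y$, we obtain $Y\Phi=\Gamma Y$ with the diagonal matrix $\Gamma=\hat R-S\Lambda^{-1}$. Hence $Y_{ji}\ne0$ implies $\Gamma_{jj}=\varepsilon^2/t_i$.

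Put $\xi_j(t)=1/(1+s_jr_j(t))$. Then $[Bx_i]_j=\sqrt{s_j}\,\xi_j(t_i)Q_{ji}$, so $Y$ and $Q$ have the same zero pattern. Group the substreams by the value of $\varepsilon^2/t_i$ and the modes by the value of $\Gamma_{jj}$. With this grouping, $Q$ is block diagonal. Because $Q$ is unitary, its blocks are square and unitary.

**Every block has size one.** Suppose a block has size $k\ge2$ and common parameter $t$. Label its modes so that $\xi_1\ge\dots\ge\xi_k$, where $\xi_j=\xi_j(t)$. By (17) and Lemma 2, this vector majorizes the $k$ targets of the block.

These $k$ distinct targets lie in the $k-1$ intervals $[\xi_{\ell+1},\xi_\ell]$. Two of them therefore lie in the same interval. Let $\rho_i$ be either of the two, and write
$$\rho_i=p\,\xi_\ell+(1-p)\,\xi_{\ell+1},\qquad u=\sqrt p\,e_\ell+\sqrt{1-p}\,e_{\ell+1}.$$

We use the deflation step from the inductive proof of Horn's theorem (cf. [14]). The compression of $\operatorname{diag}(\xi)$ to $u^\perp$ has the ordered eigenvalues
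$$\xi_1,\dots,\xi_{\ell-1},\quad \xi_\ell+\xi_{\ell+1}-\rho_i,\quad \xi_{\ell+2},\dots,\xi_k.$$
They majorize the other $k-1$ targets. Indeed, the totals agree, and the partial sums of length $h<\ell$ are unchanged. For $h\ge\ell$, the partial sum is $\sum_{j\le h+1}\xi_j-\rho_i$, which is at least the sum of any $h$ of the other targets.

By Lemma 2, we can replace the block by a unitary matrix that has $u$ as the column of substream $i$ and gives the same value of every $F_{i'}$. The power is unchanged, so we obtain another minimizer of (15) with invertible $B$. Applying (17) to it gives
$$p\,\xi_\ell'(t)+(1-p)\,\xi_{\ell+1}'(t)=0.$$

The two targets give two different values of $p$, so $\xi_\ell'(t)=\xi_{\ell+1}'(t)=0$. But $\xi_j'=-s_j\xi_j^2\,(\varepsilon^2/t^2-\sigma_j^2)$. Both modes therefore have the singular value $\varepsilon/t$, a contradiction. ∎

## D Proof of Theorem 4

We reduce from 3-PARTITION, which is strongly NP-complete [15]. Its input is an integer $T$ and integers $a_1,\dots,a_{3q}\in(T/4,T/2)$ with sum $qT$. The question is whether they split into $q$ triples, each with sum $T$. We may assume that $q$ exceeds any fixed constant.

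**Bins of distinct sizes.** For $1\le j\le q$, add an item of size $2(q+j)T$ and create a bin of size $b_j=2(q+j)T+T$. Denote the sizes of all $L=4q$ items by $w_i$, and put $b=\sum_jb_j=\sum_iw_i$.

The largest added item fits only in bin $q$, where it leaves space $T$. By downward induction, added item $j$ must go in bin $j$. Hence the items fill the bins exactly if and only if the 3-PARTITION instance is solvable. In that case each bin holds four items.

**The channel.** Set
$$\varepsilon=1,\qquad \delta=\frac1{400b^3},\qquad \rho_i=\frac{\delta w_i}b,$$
so that $m=\delta$. There are $3q$ strong modes with singular value $4b/\delta$. There are also $q$ weak modes, which we label $j=1,\dots,q$, with
$$d_j=b/b_j,\qquad \sigma_j=1+d_j.$$

Put $p_j=1/d_j$, so that $\sum_jp_j=1$. Put $\tau_j=1/\sigma_j=b_j/(b+b_j)\le1/2$. For $j\ne k$,
$$|\tau_j-\tau_k|=\frac{b\,|b_j-b_k|}{(b+b_j)(b+b_k)}\ge\frac1{2b}. \tag{18}$$

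Since $b_j\le2b_k$ for all $j,k$, we have $d_j\ge q/2$. The restrictions $\varepsilon/\sigma_L\le\eta_0$ and $m\le m_0$ therefore hold for large $q$. All numerators and denominators are polynomially bounded in $b$.

**An exact packing gives $P^\star\le1/\delta+2$.** Assign to bin $j$ the weak mode $j$ and three strong modes. Pre-rotate its four substreams by an orthogonal matrix whose row for the weak mode has the entries $\sqrt{w_i/b_j}$. Give weak mode $j$ the power $(1+\delta)/(\delta d_j)$, and give each strong mode the power $1/(3q)$. The total power is $1/\delta+2$.

For a substream $i$ in bin $j$, take $t_i=\tau_j$. Every weak mode $k$ has $r_k(\tau_j)=(1-\tau_j)(\sigma_k^2-\sigma_j)\ge0$, because $\sigma_k^2\ge1+2d_k\ge\sigma_j$. Mode $j$ itself has gain $d_j^2$. Every strong mode has gain at least $\frac12(16b^2/\delta^2-2b)\ge7b^2/\delta^2$.

Thus $I+B^HR(\tau_j)B\succ0$, and the $i$th diagonal entry of its inverse is at most
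$$\frac{w_i}{b_j}\cdot\frac{\delta}{(1+\delta)d_j}+\frac{3q\delta^2}{7b^2}\le\frac{\rho_i}{1+\delta}+\frac{\delta^2}{2b}\le\rho_i.$$
The last step uses $\rho_i\ge\delta/b$. So (5) holds.

**The bound $P^\star\le1/\delta+3$ gives an exact packing.** Apply Lemma 5 to an optimal precoder. For each weak mode $j$, define
$$x_{ji}=\frac{(1-\delta)\,|[c_i]_j|^2}{\delta d_j^2},\qquad x_j=\sum_ix_{ji},\qquad \pi_{ji}=\frac{(1-\delta)(\sigma_jt_i-1)^2}{t_id_j^2}\ge\frac{(t_i-\tau_j)^2}2.$$
The corresponding diagonal entry on the right of (12) is $d_j^2(1-\pi_{ji})/(1-\delta)$.

An inequality $cc^H\preceq\rho\operatorname{diag}(\gamma)$ implies that $c_j=0$ when $\gamma_j=0$, and that $\sum_{\gamma_j>0}|c_j|^2/\gamma_j\le\rho$. Since $1/(1-\pi)\ge1+\pi$ for $\pi<1$, inequality (12) yields
$$\sum_{j=1}^qx_{ji}(1+\pi_{ji})\le w_i/b. \tag{19}$$
Summing over $i$ gives $\sum_jx_j+\sum_{j,i}x_{ji}\pi_{ji}\le1$. In particular, $x_j\le1$.

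The matrix $C=BB^H$ is positive definite, so $x_j>0$ and
$$C_{jj}\ge\frac1{[C^{-1}]_{jj}}=\frac{(1-\delta)p_j^2}{\delta x_j}.$$
The power bound then gives $\sum_jp_j^2/x_j\le(1+3\delta)/(1-\delta)\le1+5\delta$. Adding this to the summed form of (19), and using $\sum_jp_j=1$, we obtain
$$\sum_j\frac{(x_j-p_j)^2}{x_j}+\sum_{j,i}x_{ji}\pi_{ji}\le5\delta. \tag{20}$$
Hence $x_j\ge p_j-\sqrt{5\delta}\ge p_j-0.2/b$.

Assign each substream $i$ to a bin whose $\tau_j$ is nearest to $t_i$, and let $I_j$ be the set assigned to bin $j$. If $i\notin I_j$, then (18) gives $|t_i-\tau_j|\ge1/(4b)$, so $\pi_{ji}\ge1/(32b^2)$. By (20),
$$\sum_{i\notin I_j}x_{ji}\le160b^2\delta=0.4/b.$$
Using (19) once more,
$$\sum_{i\in I_j}w_i\ge b\sum_{i\in I_j}x_{ji}\ge b_j-0.6.$$
The left side is an integer, so it is at least $b_j$. The totals agree, and therefore every bin is filled exactly.

Solvable instances thus have $P^\star\le1/\delta+2$, and the others have $P^\star>1/\delta+3$. This proves strong NP-hardness. An estimate in $[P^\star,(1+\delta/2)P^\star]$ distinguishes the two cases. Since $1/\delta$ is polynomial in $b$, a fully polynomial-time approximation scheme would imply $\mathrm P=\mathrm{NP}$. ∎
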